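# Beyond Dipoles: Sharp RIP Thresholds for Fourier Sketches of Mixtures with Colliding Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known restricted isometry guarantees for Fourier sketches of $k$-mixtures in $\mathbb R^d$ assume separated components, so that a difference of two mixtures breaks into dipoles. We ask what sketch size $m$ is needed when up to $r\ge2$ components may collide, and answer this for the Gaussian kernel in high dimension. With $p=2r-1$, the two restricted isometry inequalities have different thresholds. For unweighted random Fourier features, the lower inequality has threshold $\min(k^{2-2/p}d,\;kd^{p/2})$ up to logarithmic factors. The upper constant converges to $1+\eta$, where $\eta$ is the limit of $kd^p/(r\,p!\,m)$. When $k\to\infty$, no choice of frequencies and weights gives an asymptotically smaller distortion.

## 1. Introduction

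Compressive learning replaces a dataset by a *sketch*, a short vector of generalized moments, and fits a model to this vector (Gribonval et al., 2021a). Its guarantees rest on the Restricted Isometry Property (RIP) of the sketching operator $\mathcal A$ with respect to a maximum mean discrepancy (MMD):

$$
(1-\delta)\|\pi-\pi'\|_\kappa^2\le\|\mathcal A\pi-\mathcal A\pi'\|_2^2\le(1+\delta)\|\pi-\pi'\|_\kappa^2 \tag{1}
$$

for all $\pi,\pi'$ in the model. The lower inequality is the one that makes recovery stable.

For mixtures of $k$ Diracs in $\mathbb R^d$, Gribonval et al. (2021b) proved (1) with $k^2d$ importance-sampled random Fourier features, up to logarithms. Belhadji and Gribonval (2024) removed the importance sampling. Experiments point to a size of order $kd$ (Keriven et al., 2017).

Both proofs assume separated components. Then $\pi-\pi'$ is a sum of nearly orthogonal *dipoles*, and the analysis reduces to these two-point measures. Yet (1) remains meaningful when atoms merge, since the MMD degenerates along with the sketch. This suggests a question.

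> *How large must a Fourier sketch be if up to $r$ components of a mixture may collide?*

For fixed $r\ge2$, $p=2r-1$ and $d\to\infty$, we prove the following.

- **Lower inequality.** For unweighted random Fourier features, the threshold is
$$m_\star:=\min\big(k^{2-2/p}d,\;kd^{p/2}\big)$$
up to logarithmic factors (Theorem 6). Allowing pairs to collide already rules out a size of order $kd$. As $r$ grows, the exponent of $k$ in the first term tends to $2$.
- **Upper inequality.** If $kd^p/(r\,p!\,m)\to\eta$, the RIP constant of the same sketch converges to $\eta$ (Theorem 7).
- **Optimality.** Every Fourier sketch satisfying (1), random or not and however weighted, needs order $kd^p$ frequencies. When $k\to\infty$ we find the exact leading constant (Theorem 9 and Corollary 10).

| Collisions allowed | Threshold of the lower inequality | Size giving RIP constant $\delta$ |
|---|---|---|
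| $r=2$ | $\min(k^{4/3}d,\;kd^{3/2})$ | $kd^3/(12\,\delta)$ |
| $r=3$ | $\min(k^{8/5}d,\;kd^{5/2})$ | $kd^5/(360\,\delta)$ |
| $r=k$ fixed (no separation) | $d$ | $d^{2k-1}/((2k-1)!\,\delta)$ |

The mechanism is the following. Two clusters of $r$ atoms can cancel up to order $p$, leaving a *multipole* whose Fourier transform behaves like $\langle u,\omega\rangle^p$. This is of order $1$ at a typical frequency, but of order $d^{p/2}$ when the unit vector $u$ points at a sampled frequency. A multipole of tiny MMD norm can therefore rewrite a few entries of the sketch.

Pointing all multipoles at one frequency gives the upper constant. For the lower inequality we use the alternating comb with which Belhadji and Gribonval showed that the variance of a sketch grows with $k$. The comb puts nearly all its energy on a fraction of about $1/k$ of the frequencies, and multipoles can erase these entries.

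Section 2 sets up the model and reviews earlier work. Section 3 states the results, and Section 4 discusses their scope. Proofs are in Appendix A.

## 2. Main tools

### 2.1 Sketching operator

Let $\kappa(x,y)=e^{-|x-y|^2/2}$ on $\mathbb R^d$. For a finite signed measure $\nu$, put $\hat\nu(\omega)=\int e^{\mathrm i\langle\omega,x\rangle}d\nu(x)$. Then

$$\|\nu\|_\kappa^2=\mathbb E|\hat\nu(\omega)|^2,\qquad\omega\sim\mathcal N(0,I_d).$$

A *Fourier sketch* of size $m$ is an operator

$$\mathcal A\nu=\big(\sqrt{\rho_j}\,\hat\nu(\omega_j)\big)_{j\le m}$$

with arbitrary frequencies $\omega_j\in\mathbb R^d$ and weights $\rho_j>0$. The *unweighted random sketch* has $\rho_j=1/m$ and i.i.d. frequencies $\omega_j\sim\mathcal N(0,I_d)$.

### 2.2 Mixture model and normalized secant set

Fix $r\ge2$, put $p=2r-1$, and let $k=Kr$ with $K\ge1$ an integer. Let $\Theta$ be the closed ball of radius $R$ about the origin.

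The model $\mathfrak G_{k,r}$ consists of the probability measures on $\Theta$ with at most $k$ atoms, **at most $r$ of which lie in any open ball of radius $\epsilon$**. Taking $r=1$ would give the usual $2\epsilon$-separated mixtures, while $r=k$ imposes no separation. Define

$$
\mathcal S=\Big\{\frac{\pi-\pi'}{\|\pi-\pi'\|_\kappa}:\pi\ne\pi'\in\mathfrak G_{k,r}\Big\},\qquad
\lambda_-=\inf_{\nu\in\mathcal S}\|\mathcal A\nu\|_2^2,\qquad
\lambda_+=\sup_{\nu\in\mathcal S}\|\mathcal A\nu\|_2^2 .
$$

The best constant in (1) is $\max(\lambda_+-1,\,1-\lambda_-)$.

Throughout, $r$ is fixed and $d\to\infty$. The parameters $k,m,\epsilon,R$ may depend on $d$, subject to

$$
\epsilon\ge4r\sqrt{\log(kd)},\qquad R\ge4k\epsilon,\qquad L:=\log(kdmR)=d^{o(1)}. \tag{H}
$$

The condition $R\ge 4k\epsilon$ only provides room for our constructions. The letter $C$ denotes constants depending only on $r$, and $C_h$ may also depend on $h$. Tensors carry the Hilbert–Schmidt norm.

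### 2.3 Multipoles and kernel coherence

A *multipole of order $q$* is a signed measure $\iota$ with at most $q+1$ atoms. Thus monopoles have order $0$ and dipoles have order $1$. It is *normalized* if $\|\iota\|_\kappa=1$. Let $P_\iota$ be the orthogonal projection onto the span of the differences of its atoms. It has rank at most $q$.

The next estimates are uniform in the dimension and in how close the atoms are.

**Proposition 1.** *Let $\iota,\iota'$ be normalized multipoles of order $p$ supported in $\Theta$.*

*(a) If $\iota$ has order $q\le p$, then $|\hat\iota(\omega)|\le C(1+|P_\iota\omega|)^q$.*

*(b) If the two supports are at distance at least $D$, then $|\langle\iota,\iota'\rangle_\kappa|\le Ce^{-D^2/4}$.*

*(c) The function $\hat\iota$ is an integral, against a complex measure of total variation at most $C$, of functions*

$$\omega\mapsto e^{\mathrm i\langle z,\omega\rangle}\prod_{i=1}^j\langle u_i,\omega\rangle,$$

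*where $z\in\Theta$, $0\le j\le p$, and the $u_i$ are unit vectors in the range of $P_\iota$.*

*(d) For each $h\in(0,1]$ there is a tensor $M$ with $\|M\|\le(1+Ch)/\sqrt{p!}$ such that*

$$|\hat\iota(\omega)|\le|\langle M,\omega^{\otimes p}\rangle|+C_h(1+|P_\iota\omega|)^{p-1}.$$

*If $\iota$ has fewer than $2r$ atoms, one can take $M=0$.*

Multipoles take the place of dipoles in the description of the secant set.

**Lemma 2.** *Every $\nu\in\mathcal S$ is a sum $\sum_l\alpha_l\iota_l$ of at most $2k$ terms, where the $\iota_l$ are normalized multipoles of order $p$ supported in $\Theta$. At most $K$ of them have $2r$ atoms, and $\sum_l\alpha_l^2=1+O(1/d)$.*

For the converse, call an *ideal multipole located at $z$* a distribution with Fourier transform

$$\mathrm i\,Q(\langle u,\omega\rangle)\,e^{\mathrm i\langle z,\omega\rangle},$$

where $u\neq0$ and $Q$ is a real odd polynomial of degree $p$. Its MMD norm and its sketch are defined by the formulas of Section 2.1.

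**Lemma 3.** *Let $\nu$ be the sum of $a$ ideal multipoles and of a measure of total mass zero with $b$ positive and $b$ negative atoms, where $ra+b\le k$. Suppose that the $a+2b$ locations lie in the interior of $\Theta$, at mutual distances greater than $2\epsilon$. Then every Fourier sketch satisfies*

$$\lambda_-\|\nu\|_\kappa^2\le\|\mathcal A\nu\|_2^2\le\lambda_+\|\nu\|_\kappa^2 .$$

*Moreover, the squared norm of any subsum of these $a+2b$ terms is $1+O(1/d)$ times the sum of their squared norms.*

### 2.4 Existing results and their limitations

The RIP theorems recalled in Section 1 concern $r=1$, and Chen and Phillips (2017) treat $k=1$. Poon et al. (2023) obtain sizes nearly linear in $k$ for recovering one fixed separated measure. Gribonval et al. (2021b) show that separation is necessary for a lower bound relative to the *clustering loss*. That is a different metric, and the result does not decide (1). We know of no earlier determination of either threshold for $r\ge2$.

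Colliding atoms have been studied elsewhere. Our model is the Rayleigh regularity condition of Morgenshtern and Candès (2016). The exponent $2r-1$ governs noise amplification in super-resolution (Batenkov et al., 2021), and Newton interpolation is a standard tool for unseparated mixtures (Wu and Yang, 2020). Sampling and extrapolation of exponential sums without a frequency gap are studied by Erdélyi et al. (2020), Cai et al. (2026) and Zhang (2026). Their univariate bounds do not capture the powers of $d$ found here.

We also borrow three techniques.

- The averaging step in Theorem 9 is the classical proof that embedding $\ell_2^d$ in $\ell_{2p}^m$ requires $m\gtrsim d^p$ (Bennett et al., 1977).
- We split functions into a bounded part and a few large values, as in Adamczak et al. (2010).
- We control the bounded part with the method of Rudelson and Vershynin (2008), in the form given by Brugiapaglia et al. (2021).

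Combs also underlie lower bounds for subsampled Fourier matrices (Bandeira et al., 2018). The new step here is to cancel a comb with multipoles adapted to the sampled frequencies.

## 3. Main results

We first bound $\lambda_\pm$ for a fixed set of frequencies, then treat random frequencies, and finally show that no other Fourier sketch does better.

### 3.1 Deterministic bounds on $\lambda_-$ and $\lambda_+$

Call $\omega_1,\dots,\omega_m$ *regular* if, for all indices $i,j$, all $S\subset\{1,\dots,m\}$ and all unit vectors $u$,

$$
|\langle\omega_i,\omega_j\rangle-d\,\mathbf 1_{i=j}|\le10\sqrt{dL},\qquad
\sum_{j\in S}\langle u,\omega_j\rangle^2\le2d+18|S|L. \tag{2}
$$

Put $\tau=6\sqrt{pL}$ and $T(t)=\max(-\tau,\min(t,\tau))$. A *clipped atom* is a function

$$
\omega\mapsto e^{\mathrm i\langle z,\omega\rangle}\prod_{i=1}^jT(\langle u_i,\omega\rangle),\qquad z\in\Theta,\quad0\le j\le p,\quad|u_i|=1 .
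$$

Let $\mathcal G$ consist of the functions $g$ with $\mathbb E|g|^2\le2$ that are integrals of clipped atoms against a complex measure of total variation at most $C_1\sqrt k$. Here $C_1$ is twice the constant in Proposition 1(c). Write

$$
\|g\|_m^2=\frac1m\sum_j|g(\omega_j)|^2,\qquad
\xi=\sup_{g\in\mathcal G}\big|\|g\|_m^2-\mathbb E|g|^2\big| .
$$

**Proposition 4.** *For regular frequencies and weights $\rho_j=1/m$,*

$$\lambda_-\ge1-\xi-o(1)-CL^p\,\frac{m_\star}{m},$$

$$\lambda_+\le1+\xi+o(1)+CL^p\,\frac{kd^{p/2}}m+(1+o(1))\frac{Kd^p}{p!\,m}.$$

### 3.2 Results for random sketching

**Proposition 5.** *Let the frequencies be i.i.d. $\mathcal N(0,I_d)$, with $m\ge kdL^{p+4}$. Then they are regular with probability tending to $1$, and $\xi\to0$ in probability.*

Our first theorem locates the threshold of the lower inequality.

**Theorem 6.** *Assume (H), and let $\mathcal A$ be the unweighted random sketch.*

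*(i) If $m\ge L^{p+4}m_\star$, then $\lambda_-\to1$ in probability.*

*(ii) If $m/m_\star\to0$, then $\lambda_-\to0$ in probability.*

The upper inequality needs many more frequencies, and its constant can be computed exactly.

**Theorem 7.** *Assume (H), and let $\mathcal A$ be the unweighted random sketch. If $Kd^p/(p!\,m)\to\eta\in[0,\infty)$, then*

$$\lambda_-\to1\quad\text{and}\quad\lambda_+\to1+\eta\qquad\text{in probability.}$$

In this range the RIP constant thus decays like $1/m$, rather than at the usual rate $m^{-1/2}$.

**Comparison with separated mixtures.** For $r=p=1$, the unclipped remainder in Appendix A.3 has squared empirical norm $O(kd/m)$. The same argument then gives $\lambda_\pm\to1$ once $m\ge kdL^5$. The larger sizes above are therefore caused by collisions.

**The case of a mixture of Gaussians.** Let the components be $\mathcal N(\theta,\Sigma)$, and let the kernel have bandwidth $s$ in the Mahalanobis norm. Up to a constant factor, the MMD equals that of the mixing measures at bandwidth $\sqrt{s^2+2}$. A Fourier sketch of the mixture is also a Fourier sketch of the mixing measure, with modified weights. The weight function $w_0$ of Belhadji and Gribonval (2024, Section 3.4.1) yields the unweighted random sketch of the mixing measure, with the same constant factor. After a linear change of variables, Theorems 6 and 7 therefore hold for that operator. The lower bounds below hold for all Fourier sketches of Gaussian mixtures.

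### 3.3 Lower bounds

Let $\psi$ be the orthonormal Hermite polynomial of degree $p$. It is odd, has leading coefficient $1/\sqrt{p!}$, and satisfies $\mathbb E\psi(Z)^2=1$ for $Z\sim\mathcal N(0,1)$. For a unit vector $u$, put

$$\mathcal E(u)=\sum_j\rho_j\,\psi(\langle u,\omega_j\rangle)^2 .$$

Lemma 3 gives $\lambda_-\le\mathcal E(u)\le\lambda_+$.

**Lemma 8.** *For any Fourier sketch and any nonzero frequency $\omega_j$,*

$$(1+o(1))\lambda_+\ge\mathcal E(\omega_j/|\omega_j|)+(K-1)\rho_j\psi(|\omega_j|)^2 .$$

**Theorem 9.** *Assume (H) and $Kd^p/(p!\,m)\to\eta\in[0,\infty)$. Every Fourier sketch of size $m$ with $\lambda_->0$ satisfies*

$$\frac{\lambda_+}{\lambda_-}\ge\max\Big\{\eta,\;1+\eta\Big(1-\frac1K\Big)\Big\}-o(1).$$

**Corollary 10.** *Fix $\delta\in(0,1)$, and let $k,\epsilon,R$ satisfy (H) with $\log(kR)=d^{o(1)}$. The smallest size of a Fourier sketch satisfying (1) on $\mathfrak G_{k,r}$ is of order $kd^{2r-1}$, with constants depending only on $r$ and $\delta$. If $k\to\infty$, it equals*

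$$(1+o(1))\;\frac{1-\delta}{2\delta}\;\frac{k\,d^{2r-1}}{r\,(2r-1)!},$$

*and a constant multiple of the unweighted random sketch attains it.*

*Proof.* Some multiple of $\mathcal A$ satisfies (1) if and only if $\lambda_->0$ and $\lambda_+/\lambda_-\le1+2\delta/(1-\delta)$. Theorem 7 gives the upper bound on the size. Theorem 9 gives the lower bound, because any smaller sketch can be enlarged without changing $\lambda_\pm$, by repeating a frequency and splitting its weight. ∎

## 4. Conclusion

Among these models, only the separated one allows a Fourier sketch of size linear in $d$ to satisfy the RIP. Each additional colliding component costs a factor $d^2$, and neither importance sampling nor a deterministic design avoids this. The lower inequality is cheaper, but for unweighted random features its threshold is superlinear in $k$ throughout the range $k\le d^{p/2}$.

The results have limits. They are asymptotic in $d$ with $r$ fixed, and Theorem 6 leaves a logarithmic gap. They concern the multiplicative inequality (1), so they do not exclude smaller sketches with additive errors or with features other than Fourier features. A natural next step is to follow both thresholds when atoms within a cluster must keep a small positive distance.

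## Appendix A. Proofs

### A.1 Proof of Proposition 1

For $q\le p$, let $\|F\|_q$ be the supremum of $|\partial_{u_1}\cdots\partial_{u_j}F(x)|$ over $x\in\mathbb R^d$, $0\le j\le q$ and unit vectors $u_i$. Put

$$N_q(\nu)=\sup\Big\{\Big|\int F\,d\nu\Big|:\|F\|_q\le1\Big\}.$$

We have $\|\nu\|_\kappa\le CN_q(\nu)$. Indeed, $\|\nu\|_\kappa$ is the supremum of $|\int F\,d\nu|$ over the functions $F(x)=\mathbb E[f(\omega)e^{\mathrm i\langle\omega,x\rangle}]$ with $\mathbb E|f|^2\le1$, and Hölder's inequality gives $\|F\|_q\le C$ for these. We first prove the converse:

$$N_q(\nu)\le C\|\nu\|_\kappa\qquad\text{if $\nu$ has at most $q+1$ atoms.} \tag{3}$$

**Bounded diameter.** Translate so that the atoms are $x_0=0,x_1,\dots,x_q$, with repetitions allowed. We use the Newton form of Kergin interpolation (Micchelli and Milman, 1980). For every measure $\mu$ on these points and every smooth $F$,

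$$\int F\,d\mu=\sum_{j=0}^q\int_{\Delta_j}\big\langle D^jF(t_0x_0+\dots+t_jx_j),\,M_j(\mu)\big\rangle\,dt. \tag{4}$$

Here $\Delta_j$ is the standard simplex, of volume $1/j!$, and

$$M_j(\mu)=\int(x-x_0)\otimes\dots\otimes(x-x_{j-1})\,d\mu(x).$$

These tensors live on the span of the $x_i$, which has dimension at most $q$.

Let $\gamma(x)=e^{-|x|^2/2}$. Expanding $e^{\langle x,y\rangle}$ gives

$$\|\nu\|_\kappa^2=\sum_{j\ge0}\frac1{j!}\Big\|\int x^{\otimes j}\gamma\,d\nu\Big\|^2. \tag{5}$$

If the support has diameter at most $D$, then (5) bounds each $\|M_j(\gamma\nu)\|$ by a multiple of $\|\nu\|_\kappa$. Applying (4) to $\mu=\gamma\nu$ and $F/\gamma$ yields

$$\Big|\int F\,d\nu\Big|\le C(r,D)\,\|\nu\|_\kappa\,\|F\|_{q,\mathrm{conv}}. \tag{6}$$

The last norm involves only derivatives on the convex hull of the support.

**Cutoffs.** Let $\beta$ be a fixed smooth function of $|x|^2$, supported in the open unit ball, with $\beta(0)=1$. For a set $X$ of at most $p+1$ points and $h\in(0,1]$, put

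$$\chi=1-\prod_{x\in X}\big(1-\beta((\cdot-x)/h)\big).$$

Then $\chi=1$ on $X$, $\chi=0$ at distance at least $h$ from $X$, and $\|\chi\|_p\le Ch^{-p}$. This has two consequences.

First, if $\nu'$ is the restriction of $\nu$ to some of its atoms, lying at distance at least $h$ from the others, then

$$N_q(\nu')\le Ch^{-p}N_q(\nu). \tag{7}$$

Second, $|\int F\,d\nu|$ is at most $CN_q(\nu)$ times a bound for the derivatives of $F$ on the $1$-neighbourhood of the support. The derivatives of $\kappa$ of order at most $2p$ are bounded by $Ce^{-|x-y|^2/3}$. Applying the cutoff in both variables gives, for supports at distance at least $D$,

$$|\langle\iota,\iota'\rangle_\kappa|\le Ce^{-D^2/4}N_q(\iota)N_q(\iota'). \tag{8}$$

**Arbitrary diameter.** We prove (3) by induction on the number of atoms, the case of one atom being covered by (6). By (8) and the induction hypothesis, there is $D=D(r)$ with the following property. If $\nu=\iota+\iota'$ splits into two nonzero parts at distance at least $D$, then $|\langle\iota,\iota'\rangle_\kappa|\le\frac12\|\iota\|_\kappa\|\iota'\|_\kappa$.

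In that case $\|\iota\|_\kappa^2+\|\iota'\|_\kappa^2\le2\|\nu\|_\kappa^2$, and (3) follows from the induction hypothesis. If there is no such splitting, the diameter is at most $qD$ and (6) applies.

**Parts (a) and (b).** For (a), apply (3) to $F(x)=e^{\mathrm i\langle P_\iota\omega,x\rangle}$. On the support, this function equals $e^{\mathrm i\langle\omega,x\rangle}$ up to a constant phase. For (b), combine (3) and (8).

**Part (c).** Link atoms at distance less than $1$. The restriction $\iota_0$ of $\iota$ to a connected component has diameter at most $p$. By (3) and (7), $\|\iota_0\|_\kappa\le C$. Hence (6) gives $\|M_j(\iota_0)\|\le C$.

Now apply (4) to $\iota_0$ and $F=e^{\mathrm i\langle\omega,\cdot\rangle}$, and expand each $M_j(\iota_0)$ in an orthonormal basis of the range of $P_\iota$. The points $t_0x_0+\dots+t_jx_j$ lie in $\Theta$ by convexity.

**Part (d).** If there are fewer than $2r$ atoms, use (a) with $q=p-1$.

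If the diameter exceeds $h$, the support splits into two nonempty parts at distance at least $h/p$. Each part has order $p-1$ and, by (3) and (7), norm at most $C_h$. So (a) again gives the claim with $M=0$.

Otherwise, translate so that $x_0=0$ and put $M=M_p(\iota)/p!$. By (6), $\|M_j(\iota)\|\le C$ for all $j$, so (4) gives the pointwise inequality. To bound $M$, consider

$$(x-x_0)\otimes\dots\otimes(x-x_{p-1})-x^{\otimes p}\gamma(x).$$

Each of its coordinates has derivatives of order at most $p$ bounded by $Ch$ on the convex hull of the support. By (5) and (6), $\|M_p(\iota)\|\le\sqrt{p!}+Ch$. ∎

### A.2 Proofs of Lemmas 2 and 3

**Lemma 2.** The measure $\nu$ has at most $2k$ atoms, and at most $2r$ in each open ball of radius $\epsilon$. Link atoms at distance less than $\epsilon/(2r)$. A connected set of $2r+1$ atoms would lie in one such ball, so every component has at most $2r$ atoms. At most $2k/(2r)=K$ components have exactly $2r$.

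Let the $\iota_l$ be the normalized restrictions of $\nu$ to the components. Proposition 1(b) and (H) give

$$|\langle\iota_l,\iota_{l'}\rangle_\kappa|\le Ce^{-\epsilon^2/(16r^2)}\le\frac C{kd}\qquad(l\ne l').$$

Their Gram matrix is therefore within $O(1/d)$ of the identity in operator norm. ∎

**Lemma 3.** Write $\mathrm iQ(t)=\sum_{j\text{ odd}}c_j(\mathrm it)^j$, with real $c_j$ and $c_p\ne0$. Approximate the ideal multipole by

$$\iota_h=\sum_jc_jh^{-j}(\delta_{hu}-\delta_0)^{*j}*\delta_z .$$

This measure has total mass zero. For $0\le i\le p$, its weight at $z+ihu$ is

$$c_ph^{-p}(-1)^{p-i}\binom pi+O(h^{1-p}).$$

For small $h$ it thus has $r$ positive and $r$ negative atoms.

Make this replacement for every ideal multipole in $\nu$. For small $h$, each open ball of radius $\epsilon$ meets at most one of the $a+2b$ pieces. The positive and negative parts of the resulting measure have equal mass, and belong to $\mathfrak G_{k,r}$ after normalization.

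As $h\to0$, the Fourier transforms converge pointwise and are dominated by a polynomial. Both sketches and MMD norms therefore converge, which proves the first claim. The second follows from Proposition 1(b), as in Lemma 2. ∎

### A.3 Proof of Proposition 4

Write $\nu=\sum_l\alpha_l\iota_l$ as in Lemma 2, and put $P_l=P_{\iota_l}$. Define $g_l$ by replacing each factor $\langle u_i,\omega\rangle$ in Proposition 1(c) with $T(\langle u_i,\omega\rangle)$. Let $t_l=\hat\iota_l-g_l$. No clipping occurs when $|P_l\omega|\le\tau$, so

$$|g_l|\le C\tau^p,\qquad|t_l(\omega)|\le C|P_l\omega|^p\,\mathbf 1_{|P_l\omega|>\tau}. \tag{9}$$

Set $g=\sum_l\alpha_lg_l$ and $t=\sum_l\alpha_lt_l$, so that $\hat\nu=g+t$.

**The bounded part.** For large $d$ we have $\sum_l|\alpha_l|\le2\sqrt k$. Since $P_l$ has rank at most $p$, (9) gives $\mathbb E|t_l|^2\le Ce^{-\tau^2/4}\le Ce^{-9L}$. Hence $\mathbb E|g|^2=1+o(1)$ and $g\in\mathcal G$. It follows that

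$$\big|\|g\|_m^2-1\big|\le\xi+o(1),\qquad\sup|g|\le B:=C\sqrt k\,\tau^p. \tag{10}$$

**The large values.** Let $S_l=\{j:|P_l\omega_j|>\tau\}$. By (2),

$$36pL\,|S_l|\le\sum_{j\in S_l}|P_l\omega_j|^2\le2pd+18pL\,|S_l| .$$

Thus $|S_l|\le d/(9L)$ and $\sum_{j\in S_l}|P_l\omega_j|^2\le4pd$. Consequently

$$\sum_{j\in S_l}|P_l\omega_j|^a\le(4pd)^{a/2}\qquad\text{for every }a\ge2. \tag{11}$$

**The bound on $\lambda_-$.** Pointwise,

$$|g+t|^2\ge|g|^2-2|g|\min(|g|,|t|).$$

For any $\theta\in[2/p,1]$,

$$\min(|g|,|t|)\le\sum_l\min\big(B,|\alpha_lt_l|\big)\le B^{1-\theta}\sum_l|\alpha_lt_l|^\theta .$$

By (9) and (11), $\sum_j|t_l(\omega_j)|^\theta\le Cd^{p\theta/2}$. By Hölder's inequality, $\sum_l|\alpha_l|^\theta\le Ck^{1-\theta/2}$. Therefore

$$
\|\mathcal A\nu\|_2^2\ge\|g\|_m^2-\frac{CB^{2-\theta}k^{1-\theta/2}d^{p\theta/2}}m
\ge\|g\|_m^2-CL^p\,\frac{k^{2-\theta}d^{p\theta/2}}m .
$$

The choices $\theta=2/p$ and $\theta=1$ give the two terms in $m_\star$. Together with (10), this proves the first inequality.

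**The bound on $\lambda_+$.** By (9) and (11), the cross term satisfies

$$\frac1m\sum_j|g(\omega_j)t(\omega_j)|\le CB\sqrt k\,\frac{d^{p/2}}m\le CL^p\,\frac{kd^{p/2}}m .$$

It remains to bound $\|t\|_m^2$. The Gram matrix of $(\omega_j^{\otimes p})_{j\in S_l}$ has entries $\langle\omega_i,\omega_j\rangle^p$. By (2), its diagonal entries are $(1+o(1))d^p$. The off-diagonal entries in each row have absolute sum at most $d(10\sqrt{dL})^p$, which is $o(d^p)$ because $p\ge3$. Its operator norm is thus at most $(1+o(1))d^p$.

Fix $h$, and let $M_l$ be the tensor given by Proposition 1(d) for $\iota_l$. Using $|t_l|\le|\hat\iota_l|+C\tau^p$ on $S_l$, together with (11), we get

$$
\sqrt m\,\|t_l\|_m\le(1+o(1))\|M_l\|d^{p/2}+C_hd^{(p-1)/2}+C\sqrt d\,\tau^p=\big(\|M_l\|+o(1)\big)d^{p/2},
$$

uniformly in $\iota_l$. At most $K$ of the $M_l$ are nonzero. The triangle and Cauchy–Schwarz inequalities give

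$$
\|t\|_m^2\le\Big(\sum_l\alpha_l^2\Big)\sum_l\|t_l\|_m^2\le\big((1+Ch)^2+o(1)\big)\frac{Kd^p}{p!\,m}.
$$

Since $h$ is arbitrary, the second inequality follows. ∎

### A.4 Proof of Proposition 5

The first condition in (2) follows from Gaussian and chi-square tail bounds and a union bound, since $m\le e^L$ and $L=o(d)$.

We use the following fact (Davidson and Szarek, 2001). For $s\le d$, the singular values of a $d\times s$ standard Gaussian matrix lie in

$$[\sqrt d-\sqrt s-x,\;\sqrt d+\sqrt s+x] \tag{12}$$

with probability at least $1-2e^{-x^2/2}$. The upper bound holds for all $s$. Take $x=2\sqrt{sL}$ and a union bound over the at most $m^s$ sets of size $s$. This gives the second condition in (2), with failure probability at most $2\sum_{s\ge1}e^{-sL}=o(1)$.

To bound $\xi$ we use the following result.

> **Theorem** (Brugiapaglia et al., 2021, Theorem 1.1). There are absolute constants $c_0,c_1,c_2>0$ with the following property. Let $X_1,\dots,X_m$ be independent copies of a random vector $X\in\mathbb C^N$ whose coordinates are bounded by $H$. Let $\mathcal T\subset\{f:\|f\|_1\le\sqrt s\}$ and $0<\zeta<c_2$. If
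> $$m\ge c_0H^2\zeta^{-2}s\log(eN)\log^2(sH^2/\zeta),$$
> then, with probability at least $1-2e^{-\zeta^2m/(sH^2)}$,
> $$\sup_{f\in\mathcal T}\Big|\frac1m\sum_j|\langle f,X_j\rangle|^2-\mathbb E|\langle f,X\rangle|^2\Big|\le c_1\zeta\Big(1+\sup_{f\in\mathcal T}\mathbb E|\langle f,X\rangle|^2\Big).$$

Round the parameters $z,u_i$ of each clipped atom to $e^{-L}$-nets of $\Theta$ and of the unit sphere. This leaves $N$ atoms, with $\log N\le CdL$, and changes an atom by at most $C\tau^pe^{-L}|\omega|$.

On the event (2), each $g\in\mathcal G$ therefore changes by at most $C\sqrt{kd}\,\tau^pe^{-L}=o(1)$, both in $\|\cdot\|_m$ and in the Gaussian $L^2$ norm.

Apply the theorem to the vector of rounded atoms, with $H=\tau^p$, $s=C_1^2k$ and $\zeta=L^{-1/4}$. Take for $\mathcal T$ the coefficient vectors with $\ell^1$ norm at most $\sqrt s$ and second moment at most $3$. The hypothesis holds as soon as $m\ge CkdL^{p+7/2}$, and the failure probability tends to $0$. Hence $\xi\to0$ in probability. ∎

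### A.5 Proof of Theorem 6

**Part (i).** Since $m_\star\ge kd$, Propositions 4 and 5 give $\lambda_-\ge1-o(1)$ in probability. For the reverse inequality, apply the law of large numbers to the normalization of $\delta_{e_1}-\delta_0$.

**Part (ii).** If $m<d$, some unit vector $u$ is orthogonal to all the frequencies. Then $\mathcal A(\delta_u-\delta_0)=0$ and $\lambda_-=0$. This settles the case $K=1$, where $m_\star\le Cd$.

Now let $K\ge2$ and $b=\lfloor k/(r+1)\rfloor$. Then $rb+b\le k$ and $b\ge k/C$. Choose $W\to\infty$ so slowly that $W^2m/m_\star\to0$.

**The comb.** Let

$$\nu_0=\frac1{\sqrt{2b}}\sum_{i=0}^{2b-1}(-1)^i\delta_{3\epsilon ie_1}.$$

By Lemma 3, $\|\nu_0\|_\kappa^2=1+o(1)$. Let $\vartheta(\omega)\in[0,\pi]$ be the distance from $3\epsilon\langle e_1,\omega\rangle+\pi$ to $2\pi\mathbb Z$. Summing the geometric series gives

$$|\hat\nu_0(\omega)|\le\min\Big(\sqrt{2b},\;\frac{\pi}{\sqrt{2b}\,\vartheta(\omega)}\Big).$$

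Since $3\epsilon\ge1$, the variable $\vartheta(\omega)$ has a density bounded by an absolute constant. Therefore

$$
\mathbb P(\vartheta\le W/b)\le\frac{CW}b,\qquad
\mathbb E\big[|\hat\nu_0|^2\mathbf 1_{\vartheta>W/b}\big]\le\frac CW. \tag{13}
$$

Put $I=\{j:\vartheta(\omega_j)\le W/b\}$ and $n=W^2m/b$. Markov's inequality gives $|I|\le n$ with probability at least $1-C/W$.

Condition on the first coordinates of all the frequencies, and assume $|I|\le n$. The projections $\omega'_j$ of the frequencies onto $e_1^\perp$ remain independent standard Gaussian vectors.

**Assigning frequencies to multipoles.** Form at most $b$ sets $J_l\subset I$ as follows.

- If $n\ge b$, partition $I$ into sets of size at most $s=\lceil n/b\rceil$, and put $c=1$.
- If $n<b$, take $c=\lfloor b/n\rfloor$ copies of each singleton of $I$, and put $s=1$.

In both cases each $j\in I$ belongs to exactly $c$ sets, and $s=o(d)$. Put $y_j=-\hat\nu_0(\omega_j)/c$, so that $|y_j|\le\sqrt{2b}/c$.

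**Constructing the multipoles.** Call $l$ *good* if the matrix with columns $(\omega'_j)_{j\in J_l}$ has least singular value at least $\sqrt d/2$. By (12) and $\log b=o(d)$, all $l$ are good with probability tending to $1$.

For a good $l$, let $u_l\in e_1^\perp$ be the least-norm solution of

$$\langle u_l,\omega'_j\rangle=|y_j|^{1/p},\qquad j\in J_l .$$

Let $z_l=3\epsilon le_2+v_l$, where $v_l\in e_1^\perp$ is the least-norm solution of $\langle v_l,\omega'_j\rangle=\varphi_{lj}$ for $j\in J_l$. We choose the phases $\varphi_{lj}\in[-\pi,\pi]$ so that the ideal multipole

$$\hat\iota_l(\omega)=\mathrm i\langle u_l,\omega\rangle^pe^{\mathrm i\langle z_l,\omega\rangle}$$

satisfies $\hat\iota_l(\omega_j)=y_j$ for every $j\in J_l$. If $l$ is not good, or if $u_l=0$, put $\iota_l=0$.

The singular value bound gives

$$|v_l|\le2\pi\sqrt{s/d}=o(1),\qquad|u_l|^2\le\frac{4s}d\Big(\frac{\sqrt{2b}}c\Big)^{2/p}.$$

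Thus $\nu=\nu_0+\sum_l\iota_l$ satisfies the hypotheses of Lemma 3, and $\|\nu\|_\kappa^2\ge1-o(1)$. Since $\|\iota_l\|_\kappa^2=(2p-1)!!\,|u_l|^{2p}$, we also have

$$
\sum_l\|\iota_l\|_\kappa^2\le C\frac{b^2}{c^2}\Big(\frac sd\Big)^p\le
\begin{cases}
C\Big(\dfrac{W^2m}{b^{2-2/p}d}\Big)^p,&n\ge b,\\[3mm]
C\Big(\dfrac{W^2m}{b\,d^{p/2}}\Big)^2,&n<b.
\end{cases} \tag{14}
$$

Both bounds are deterministic and tend to $0$.

**The remaining energy.** When every $l$ is good, the construction gives

$$
\hat\nu(\omega_j)=\hat\nu_0(\omega_j)\mathbf 1_{j\notin I}+Y_j,\qquad
Y_j:=\sum_{l:\,j\notin J_l}\hat\iota_l(\omega_j).
$$

Given the first coordinates, $\iota_l$ depends only on $(\omega'_i)_{i\in J_l}$. So $\omega'_j$ is independent of all the multipoles appearing in $Y_j$. Moreover, $\hat\iota_l(\omega_j)$ depends on $\omega_j$ only through $\omega'_j$.

Integrating first over $\omega'_j$, and then using Lemma 3 and (14), we obtain

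$$\mathbb E|Y_j|^2=\mathbb E\Big\|\sum_{l:\,j\notin J_l}\iota_l\Big\|_\kappa^2=o(1)$$

uniformly in $j$. With (13) and Markov's inequality, this shows that $\|\mathcal A\nu\|_2^2\to0$ in probability.

Lemma 3 is deterministic, so it applies although $\nu$ depends on the frequencies. Hence $\lambda_-\le\|\mathcal A\nu\|_2^2/\|\nu\|_\kappa^2\to0$ in probability. ∎

### A.6 Proof of Lemma 8

Let $u=\omega_j/|\omega_j|$. Draw $z_1,\dots,z_K$ independently and uniformly from the sphere of radius $3\epsilon$ in $u^\perp$, and define

$$\hat\nu_z(\omega)=\frac{\mathrm i}{\sqrt K}\,\psi(\langle u,\omega\rangle)\sum_{l=1}^Ke^{\mathrm i\langle z_l,\omega\rangle}.$$

Let $\phi$ be the characteristic function of $z_1$. Since $\phi(\omega_j)=1$,

$$
\mathbb E_z\|\mathcal A\nu_z\|_2^2=\sum_i\rho_i\psi(\langle u,\omega_i\rangle)^2\big(1+(K-1)|\phi(\omega_i)|^2\big)
\ge\mathcal E(u)+(K-1)\rho_j\psi(|\omega_j|)^2 .
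$$

By the standard bound for spherical caps, all mutual distances between the $z_l$ exceed $3\epsilon$, except with probability at most $K^2e^{-(d-1)/8}$. When they do, Lemma 3 gives $\|\mathcal A\nu_z\|_2^2\le(1+O(1/d))\lambda_+$. In all cases $\|\mathcal A\nu_z\|_2^2\le K\mathcal E(u)\le K\lambda_+$.

Since $\log K=o(d)$, the expectation is at most $(1+o(1))\lambda_+$. ∎

### A.7 Proof of Theorem 7

Here $m\ge Kd^p/(p!\,(\eta+1))$ for large $d$, while $m_\star\le kd^{p/2}$ and $L=d^{o(1)}$. Theorem 6(i) gives $\lambda_-\to1$. Propositions 4 and 5 give $\lambda_+\le1+\eta+o(1)$ in probability.

For the reverse inequality, take $u=\omega_1/|\omega_1|$. The variables $\langle u,\omega_j\rangle$, $j\ge2$, are i.i.d. standard Gaussian. Also $\psi(|\omega_1|)^2=(1+o(1))d^p/p!$ in probability. By the law of large numbers,

$$\mathcal E(u)=1+\frac{d^p}{p!\,m}+o(1)$$

in probability. Lemma 8 now gives $\lambda_+\ge1+\eta-o(1)$. ∎

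### A.8 Proof of Theorem 9

We may assume $\lambda_+\le(1+\eta)\lambda_-$, since otherwise the conclusion holds.

Apply Lemma 3 to one ideal multipole with $Q(t)=t^p$. Apply also the definition of $\lambda_+$ to $(\delta_{hu}-\delta_0)/h$ and let $h\to0$. For every unit vector $u$, this gives

$$
\sum_j\rho_j\langle u,\omega_j\rangle^{2p}\ge(2p-1)!!\,\lambda_-,\qquad
\sum_j\rho_j\langle u,\omega_j\rangle^2\le\lambda_+ .
$$

Average over the unit sphere, using

$$\mathbb E_u\langle u,\omega\rangle^{2p}=\frac{(2p-1)!!\,|\omega|^{2p}}{d(d+2)\cdots(d+2p-2)} .$$

We obtain

$$\sum_j\rho_j|\omega_j|^{2p}\ge\lambda_-d^p,\qquad\sum_j\rho_j|\omega_j|^2\le\lambda_+d .$$

By the second inequality, the frequencies with $|\omega_j|\le d^{1/4}$ contribute at most $\lambda_+d^{(p+1)/2}=o(\lambda_-d^p)$ to the first sum. Some index $j$ therefore satisfies

$$|\omega_j|>d^{1/4},\qquad\rho_j|\omega_j|^{2p}\ge(1-o(1))\frac{\lambda_-d^p}m .$$

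Since $|\omega_j|\to\infty$, it follows that

$$\rho_j\psi(|\omega_j|)^2\ge(1-o(1))\frac{\lambda_-d^p}{p!\,m}.$$

Finally, $\mathcal E(\omega_j/|\omega_j|)$ is at least $\lambda_-$, and also at least $\rho_j\psi(|\omega_j|)^2$. Inserting these two bounds in Lemma 8 gives the two terms of the maximum. ∎
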